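# Near-Optimal Algorithms for Decentralized Stochastic Variational Inequalities on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The communication complexity of decentralized variational inequalities is known for the worst network with a given spectral gap. We determine it for each individual network, up to a logarithmic change in the condition number. The network is any sequence of directed graphs on $M$ devices, and no connectivity is assumed. Draw devices uniformly at random and visit them in turn, moving backward in time from the output. Let $N$ be the first draw that cannot be visited. For $L$-Lipschitz, $\mu$-strongly monotone operators, the minimax relative error lies between $\mathbb E\exp(-O(\log M)N\mu/L)$ and $2\,\mathbb E\exp(-\Omega(N\mu/L))$, and each end is attained by some network. For monotone operators and initial distance $R$, the optimal gap is $LR^2/\mathbb EN$ up to a factor $O(\log M)$. The upper bounds come from one deterministic algorithm that has no advance knowledge of the graphs. A variance-reduced version handles finite sums.

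## 1 Introduction

Monotone variational inequalities (VIs) provide a common language for convex minimization, saddle point problems and equilibria [2]. On one machine, extragradient-type methods [3, 4] solve a strongly monotone VI with condition number $\kappa$ in $O(\kappa\log\frac1\varepsilon)$ steps. This paper asks how many such steps a given communication network is worth.

### 1.1 Applications of variational inequalities

Adversarial training, robust learning and multi-agent games lead to operators that are not gradients [5]. In these applications the operator is often an average over data held by many devices.

### 1.2 Processing on unreliable devices

Such devices move, sleep and fail. Links can be one-way, and a device may return after a long absence or never return. Connectivity is therefore uneven, both across devices and over time.

### 1.3 Decentralized algorithms for variational inequalities

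Kovalev et al. [1] proved that $\Theta(B\chi\kappa\log\frac1\varepsilon)$ rounds is the optimal complexity over $B$-connected networks with characteristic number $\chi$. This is a worst-case statement, and its lower bound uses one particular sequence of stars. A single device with long absences makes $B$ large. A device that disappears voids the guarantee. We study the question behind that result:

> *Given any sequence of graphs, how accurately can a variational inequality be solved on it? Can one algorithm reach this accuracy on all sequences?*

### 1.4 Our contributions and related work

The answer depends on one random variable, the length $N$ of a *random tour* of the network (Definition 2.4). Put $\Pi_\kappa=\mathbb E e^{-N/\kappa}$. This is the probability that a random list of about $\kappa$ devices cannot be visited in order in the available time.

**(a) Lower bounds**

On every network, every procedure in the oracle model of [1] has relative error at least $\Pi_{\kappa/O(\log M)}$, even if it knows the network in advance.

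The bounds of [1, 6, 7, 8, 9] construct a hard network within a class. Tight bounds are also known for VIs with one fixed delay [10], and for bandwidth-limited optimization on fixed graphs [11]. Our operators are tridiagonal chains split among devices, as in [12, 13]. The new part is a rule for splitting the chain on a prescribed time-varying network.

**(b) Near-optimal decentralized algorithms**

Algorithm 1 has relative error at most $2\Pi_{400\kappa}$ at every device and every time. It needs no leader, no gossip matrix and no bound on delays.

Earlier methods for time-varying directed graphs assume uniform connectivity [14, 15]. Asynchronous fixed-point iteration [16] tolerates arbitrary delays, but for VIs it pays $\kappa^2$ in place of $\kappa$. Dependence on average delay is known for asynchronous stochastic gradient descent with a server [17]. We know of no earlier VI method with a near-optimality guarantee on each time-varying network.

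**(c) Stochastic (finite-sum) problems**

Algorithm 2 keeps the same communication guarantee. Its local complexity matches the upper bound of [1] up to one logarithm, on every network.

**(d) Examples**

Table 1 evaluates the formula in several cases.

| Network | Gossip [1] | Extragradient, waiting for all devices | This paper |
|---|---|---|---|
| Fixed, diameter $D$, mean distance $\bar\rho$ | $\sqrt\chi\,\kappa$ | $D\kappa$ | $D+\bar\rho\kappa$ |
| A changing fraction $\pi<\frac12$ is offline, for up to $B$ rounds each | $B\chi\kappa$ | $B\kappa$ | $B+(1+\pi B)\kappa$ |
| A fraction $\pi$ is never heard | no guarantee | no guarantee | limiting error $O(\pi\kappa)$ |
| Arbitrary | no guarantee | no guarantee | error $2\Pi_{400\kappa}$ |

*Table 1. The first two rows count rounds, omitting constants and $\log\frac1\varepsilon$.*

The results have two limitations. First, our messages contain many vectors. The oracle of [1] permits this, but the algorithms of [1] send only $O(1)$ vectors per round. Second, the factor $\log M$ between our bounds is real: on expanders, gossip is faster than Algorithm 1 by this factor.

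## 2 Problem Setup and Assumptions

We write $[M]=\{1,\dots,M\}$ with $M\ge2$, $\operatorname{avg}_i=\frac1M\sum_{i=1}^M$ and $\Lambda=\lceil\log_2M\rceil$. Norms are Euclidean.

### 2.1 Variational inequality

Let $F:\mathbb R^d\to\mathbb R^d$, and let $g$ be a proper, closed, convex function known to all devices. We seek $z^*$ such that
$$\langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge0\qquad\text{for all }z\in\mathbb R^d.\tag{1}$$

### 2.2 Decentralized variational inequalities

Device $m$ holds an operator $F_m$, and $F=\operatorname{avg}_mF_m$. The sum used in [1] is equivalent after rescaling $g$. In the finite-sum case, $F_m=\frac1n\sum_{j=1}^nF_{m,j}$.

### 2.3 Assumptions

**Assumption 2.1 (Lipschitzness).** Each $F_m$ is $L$-Lipschitz. In the finite-sum case we also assume, with $\bar L\ge L$, that
$$\tfrac1n\textstyle\sum_j\|F_{m,j}(u)-F_{m,j}(v)\|^2\le\bar L^2\|u-v\|^2\qquad\text{for all }u,v.$$

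**Assumption 2.2 (Monotonicity).** For some $\mu\ge0$ and all $u,v$, we have $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$.

**Assumption 2.3 (Initialization).** All devices start at $0$. There is a solution with $\|z^*\|\le R$, and $\|F_m(0)\|\le LR$ for all $m$.

Some bound on $F_m(0)$ is necessary, since device $m$ may never be heard. For $\mu>0$ we put $\kappa=L/\mu$ and measure the relative error $\|z-z^*\|/R$. For $\mu=0$ we use
$$\operatorname{Gap}(z)=\sup_{v\in\operatorname{dom}g,\ \|v\|\le2R}\{\langle F(v),z-v\rangle+g(z)-g(v)\}.$$

Our upper bounds need monotonicity only of $F$. In our hard instances every $F_m$ is $\mu$-strongly monotone, as [1] assumes. The results therefore hold for both classes.

### 2.4 Communication and random tours

A *network* is any sequence of directed graphs $([M],\mathcal E(t))$, $t\ge1$. At the *event* $(m,t)$, $t\ge0$, device $m$ receives the messages of round $t$, if any, and then computes.

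Let $\preceq$ be the causal order on events [18]. It is the partial order generated by $(i,t-1)\preceq(m,t)$ whenever $i=m$ or $(i,m)\in\mathcal E(t)$. Add a least element $\bot$, which is not an event. Let $\ell_i(x)$ be the latest event of device $i$ that is $\preceq x$, or $\bot$ if there is none. The map $\ell_i$ is monotone.

**Definition 2.4 (Random tour).** Let $I_1,I_2,\dots$ be independent and uniform on $[M]$. Put $X_0=x$ and $X_k=\ell_{I_k}(X_{k-1})$. Define
$$N(x)=\min\{k:X_k=\bot\},\qquad \Pi_\kappa(x)=\mathbb E\,e^{-N(x)/\kappa}.$$

Each change of device moves the tour back in time, so $\mathbb EN(x)<\infty$. Conditioning on $I_1$ gives, for every event $x$,
$$\Pi_\kappa(x)=e^{-1/\kappa}\operatorname{avg}_i\Pi_\kappa(\ell_i(x)),\qquad\Pi_\kappa(\bot)=1.\tag{2}$$
Thus the devices can compute $\Pi_\kappa$ online by exchanging scalars.

## 3 Lower Bounds

We use the oracle of [1], with the output produced by a specified device.

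**Definition 3.1 (Oracle).** Each device has a memory, which is a subspace of $\mathbb R^d$ and is initially $\{0\}$.

- **Local computation.** At each event, device $m$ may enlarge its memory any finite number of times by $F_m(z)$, $F_{m,j}(z)$ or $\operatorname{prox}_{\eta g}(z)$, where $z$ is in memory and $\eta>0$.
- **Communication.** In round $t$, device $m$ may add the memories of all $i$ with $(i,m)\in\mathcal E(t)$.
- **Output.** The output $\hat z$ at an event $x$ is a vector in memory at the end of $x$.

An output pooled from all devices, as in [1], is covered by appending one round on the complete graph.

**Theorem 3.2 (Lower bound, every network).** Fix a network, an event $x$, $R>0$ and $L\ge2\mu>0$. There is a regularized bilinear saddle point problem satisfying Assumptions 2.1–2.3, with $g=0$ and every $F_m$ $\mu$-strongly monotone, on which every output at $x$ satisfies
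$$\|\hat z-z^*\|\ge R\,\Pi_{\kappa/(32\Lambda)}(x).$$

**Corollary 3.3.** For every network, event $x$ and $L,R>0$, there is a monotone problem satisfying the same assumptions on which every output at $x$ has
$$\operatorname{Gap}(\hat z)\ge\frac{LR^2}{1152\,\Lambda\,\mathbb EN(x)}.$$

The proofs are in Appendix B. The instances do not depend on the procedure, so randomization does not help.

## 4 Near-Optimal Algorithms

### 4.1 Full local operators

Devices create and exchange *states*. A state $a$, created at an event $x_a$, has an integer *clock* $\theta_a$, a point $p_a$, and a probability measure $\nu_a$ on finitely many labeled atoms. We write $[p]$ for a unit atom at $p$.

One atom of $\nu_a$ is $p_a$. The others are *tickets*. The ticket $(c,i)$ is a point $u_{c,i}$, defined when the state $c$ is created, that only device $i$ can compute. Device $i$ does so as soon as it learns of $c$. The ticket is *open at $a$* if $x_c\not\preceq\ell_i(x_a)$. Otherwise its value is available to the creator of $a$.

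Each device holds one state at a time. When device $m$ starts to hold a new state $a$, it records $F_m(p_a)$. A message contains everything its sender has recorded or received.

Put $\psi(s)=e^{\gamma s}$ if $\gamma>0$, and $\psi(s)=s$ if $\gamma=0$.

---

**Algorithm 1**

**Parameters:** $\eta=\frac1{4L}$, $\lambda=\frac1{24}$, $\gamma=\frac{\mu}{400L}$, $\alpha=e^{-6\gamma}$.

**Initialization:** Every device holds the state $o$, with $\theta_o=0$, $p_o=0$, $\nu_o=[p_o]$ and $x_o=\bot$.

At the event $x=(m,t)$, device $m$ does the following.

1. Compute all newly received tickets addressed to $m$.
2. If some known state has a larger clock than the held one, hold a state with the largest clock.
3. Let $a_m$ be the held state. For $i\ne m$, let $a_i$ be the state held at the end of $\ell_i(x)$, or $o$ if $\ell_i(x)=\bot$. Put $s_i=\theta_{a_m}-\theta_{a_i}$. Put $h_i=F_i(p_{a_i})$ if $a_i\ne o$, and $h_i=0$ otherwise.
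4. If $\operatorname{avg}_i\psi(s_i)>\psi(1)$, end the event.
5. Create a state $a$ with *parents* $a_1,\dots,a_M$ and clock $\theta_a=\theta_{a_m}+1$. With $\beta_i=e^{-\gamma s_i}$ and $\bar\beta=\operatorname{avg}_i\beta_i$, define
$$z_a=\operatorname{prox}_{\eta g/\bar\beta}\Big(\bar\beta^{-1}\operatorname{avg}_i(\beta_ip_{a_i}-\eta h_i)\Big),\qquad u_{a,i}=z_a+\eta\big(h_i-F_i(z_a)\big),\tag{3}$$
$$\tilde\nu_a=\alpha\operatorname{avg}_i\beta_i\big(\nu_{a_i}-\lambda[p_{a_i}]+\lambda[u_{a,i}]\big)+(1-\alpha\bar\beta)[z_a].\tag{4}$$
6. Compute $u_{a,m}$. Merge all atoms of $\tilde\nu_a$, except the tickets open at $a$, into one atom at their weighted mean $p_a$. The resulting measure is $\nu_a$.
7. Hold $a$ and return to step 3.

---

Step 4 lets a device advance whenever its information is, on average, at most one clock unit old. Each pass raises $s_i$ for all $i\ne m$, so an event creates at most three states.

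For $\mu=0$ the algorithm also keeps a weight $W_a$ and an average $\bar z_a$, defined by $W_o=0$ and
$$W_a=1+\operatorname{avg}_iW_{a_i},\qquad W_a\bar z_a=z_a+\operatorname{avg}_iW_{a_i}\bar z_{a_i}.$$
In this case we tighten the test in step 4 and end the event as soon as $\operatorname{avg}_is_i>\frac12$.

**Theorem 4.1 (Upper bound, every network).** Let Assumptions 2.1–2.3 hold. On any network, let $a$ be the state held at the end of an event $x$.

1. If $\mu>0$, then $\|p_a-z^*\|\le2Re^{-\gamma\theta_a}\le2R\,\Pi_{400\kappa}(x)$.
2. If $\mu=0$, then $\operatorname{Gap}(\bar z_a)\le960LR^2/\mathbb EN(x)$.

The proof is in Appendix C, and Appendix A gives intuition. The algorithm is deterministic, so the graphs may be chosen by an adaptive adversary. The clock also serves as a stopping certificate.

**Corollary 4.2.** For $\kappa\ge2$, the minimax relative error at any event $x$ of any network satisfies
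$$\Pi_{\kappa/(32\Lambda)}(x)\ \le\ \operatorname{Err}(x)\ \le\ 2\,\Pi_{400\kappa}(x).$$

Jensen's inequality gives $\Pi_{\kappa/(32\Lambda)}\ge(\Pi_{400\kappa})^{12800\Lambda}$. Hence, up to an additive $O(\log M)$, a method designed for a known network can guarantee at most $O(\log M)$ times as many correct digits as Algorithm 1.

### 4.2 Finite sums

Algorithm 1 evaluates full local operators, and every device answers every state. Sampling removes both costs. The snapshot technique below comes from [1, 19]. For $\mu>0$ and $0<\varepsilon\le\frac12$, put
$$\Theta=\Big\lceil\frac1\gamma\log\frac1\varepsilon\Big\rceil,\quad q=\Big\lceil\log\frac{M\Theta}\varepsilon\Big\rceil,\quad\tau=\max\Big\{2,\min\Big\{\kappa,\frac{\sqrt nL}{\bar L}\Big\}\Big\},\quad b=\Big\lceil\frac{\tau\bar L^2}{L^2}\Big\rceil.$$
Define
$$\widehat F_m(z;w)=F_m(w)+\tfrac1b\textstyle\sum_{l=1}^b\big(F_{m,j_l}(z)-F_{m,j_l}(w)\big),$$
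with fresh independent uniform indices $j_l$ at each use. If $b\ge n$, use $F_m(z)$ instead.

---

**Algorithm 2.** Run Algorithm 1 with the following changes.

1. **Horizon.** Create no state with clock above $\Theta$.
2. **Snapshots.** Each device keeps a snapshot state $a'$, initially $o$. On starting to hold $a$, it checks whether $a'=o$ or $\theta_a\ge\theta_{a'}+\tau$. If so, it sets $a'=a$ and computes $F_m(p_{a'})$. It then records $\widehat F_m(p_a;p_{a'})$ in place of $F_m(p_a)$.
3. **Mixing.** Let $a_i'$ be the snapshot that device $i$ used with $a_i$, with $a'_i=o$ if $a_i=o$. It also counts as a parent. In (3)–(4), replace each of $p_{a_i}$, $[p_{a_i}]$ and $\nu_{a_i}$ by its mixture with the same object for $a_i'$, using weights $1-\frac1\tau$ and $\frac1\tau$. Replace $F_i(z_a)$ by $\widehat F_i(z_a;p_{a_i'})$.
4. **Sampled tickets.** Draw $q$ devices $J_1,\dots,J_q$ independently, with probabilities $\beta_i/(M\bar\beta)$. Only they receive tickets. In (4), replace $\operatorname{avg}_i\beta_i[u_{a,i}]$ by $\frac{\bar\beta}q\sum_l[u_{a,J_l}]$.
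5. **Safeguard.** A state is *spoiled* if a parent is spoiled or its open tickets weigh more than $\frac12$. No vectors are computed for it. A device holding $a$ outputs $0$ if $a$ is spoiled, and $p_a$ otherwise.

---

**Theorem 4.3 (Upper bound, finite sums).** Let Assumptions 2.1–2.3 hold with $\mu>0$, and fix any network. At every event $x$ with $\Pi_{400\kappa}(x)\le\varepsilon$, the output of Algorithm 2 satisfies $\mathbb E\|\hat z-z^*\|^2\le5\varepsilon^2R^2$. Over the whole run, the expected number of component evaluations by each device is
$$O\Big(\Big[n+\sqrt n\,\frac{\bar L}{\mu}\log\frac{M\kappa}{\varepsilon}\Big]\log\frac1\varepsilon\Big).$$

The proof is in Appendix D. The whole run produces $O(qM\Theta)$ vectors, which also bounds the number of vectors in a message.

## 5 Examples

The two propositions below are proved in Appendix E.

### 5.1 Bounded delays

Let $\rho_{ij}$ be the least integer such that $(i,t)\preceq(j,t+\rho_{ij})$ for all $t$. Put $D=\max_{i,j}\rho_{ij}$ and $\bar\rho=M^{-2}\sum_{i,j}\rho_{ij}$.

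**Proposition 5.1.** If $D<\infty$, then
$$\Pi_\kappa(m,K)\le\exp\Big(-\frac{K-D}{2D+4\kappa\bar\rho}\Big).$$
On a fixed strongly connected graph, we also have $\Pi_\kappa(m,K)\ge\exp\big(-\frac{2(K+D)}{\kappa\bar\rho}\big)$.

Thus $O((D+\bar\rho\kappa)\log\frac1\varepsilon)$ rounds suffice. Under the time-varying assumption of [1], a product of $O(B\chi\log M)$ mixing matrices has no zero entry, so $D=O(B\chi\log M)$. This recovers the communication bound of [1] within a factor $\log M$, without knowledge of $B$ or $\chi$.

### 5.2 Outages

Suppose that in each round the online devices form a clique and the others are isolated.

**Proposition 5.2.** Suppose at most $\pi M$ devices are offline in each round, where $\pi<\frac12$, and no device is offline for more than $B$ consecutive rounds. Then
$$\Pi_\kappa(m,K)\le\exp\Big(-\frac{K-B}{2B+1+2\kappa(1+4\pi B)}\Big).$$

For example, let one device be offline at a time and take $B=\kappa=M$. Algorithm 1 needs $O(M\log\frac1\varepsilon)$ rounds, whereas both other bounds in Table 1 are at least of order $M^2\log\frac1\varepsilon$.

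If instead a fraction $\pi$ is always offline and the rest are always online, then $N(m,K)$ tends to a geometric variable for each online $m$. Hence $\Pi_\kappa(m,K)\to\pi/(\pi+e^{1/\kappa}-1)\le\pi\kappa$.

### 5.3 Both ends of Corollary 4.2 are attained

On the complete graph, $N(m,K)\ge K+1$. Apply Lemma B.2 to a list of $K+2$ sets that alternate between two disjoint sets of size $\lfloor M/2\rfloor$. This gives
$$\operatorname{Err}(m,K)\ge(1+24/\kappa)^{-K-2}\ge\Pi_{\kappa/48}(m,K).$$
So the upper bound is tight here, up to a constant change in $\kappa$.

On a bounded-degree expander, $\bar\rho=\Theta(\log M)$ and $\chi=O(1)$. For strongly monotone $F_m$, the method of [1] converges at the rate $e^{-\Omega(K/\kappa)}$. By Proposition 5.1, the factor $\Lambda$ in Theorem 3.2 therefore cannot be replaced by $o(\log M)$.

## References

[1] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, A. Gasnikov. Optimal algorithms for decentralized stochastic variational inequalities. NeurIPS, 2022.

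[2] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[3] G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.

[4] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.

[5] G. Gidel, H. Berard, G. Vignoud, P. Vincent, S. Lacoste-Julien. A variational inequality perspective on generative adversarial networks. ICLR, 2019.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[7] D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.

[8] A. Beznosikov, A. Rogozin, D. Kovalev, A. Gasnikov. Near-optimal decentralized algorithms for saddle point problems over time-varying networks. OPTIMA, 2021.

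[9] D. Yarmoshik, M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675.

[10] Y. Censor, Y. Shehu. Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460.

[11] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[12] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[13] J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

[14] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 2017.

[15] L. Liang, Y. Song, K. Yuan. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.

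[16] D. Bertsekas, J. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[17] A. Cohen, A. Daniely, Y. Drori, T. Koren, M. Schain. Asynchronous stochastic optimization robust to arbitrary delays. NeurIPS, 2021.

[18] L. Lamport. Time, clocks, and the ordering of events in a distributed system. *Commun. ACM*, 1978.

[19] A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.

[20] I. Keidar, E. Kokoris-Kogias, O. Naor, A. Spiegelman. All you need is DAG. PODC, 2021.

# Supplementary Materials

## A Discussion and intuition of Algorithms 1 and 2

Suppose every device averages the latest forward steps that it has heard from all devices. If each forward step is a contraction, the error obeys a recursion of the form (2). For a VI, however, a forward step contracts only by $1-\Theta(\kappa^{-2})$.

The rate $1-\Theta(\kappa^{-1})$ requires a correction after the step. When all $\beta_i=1$, formula (3) is Tseng's method [4] in the product space. Its $M$ corrected points are closer to the solution in mean square, but collecting them would mean waiting for the slowest device.

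Algorithm 1 does not wait. It keeps each missing correction as an atom of known weight and unknown position, and continues with the remaining mass. Lemma C.2 shows that the missing atoms never weigh more than $\frac14$, on any network. Its proof uses the fact that a random device lies in a given majority with probability at least $\frac12$, an idea familiar from asynchronous consensus [20].

## B Proof of Theorem 3.2 and Corollary 3.3

A *list* is a sequence $\mathcal S=(S_1,\dots,S_J)$, $J\ge1$, of nonempty sets of devices. Its *cost* is
$$C(\mathcal S)=\prod_{j=1}^J\Big(1+\frac{8M}{\kappa|S_j|}\Big).$$
A *route* for $\mathcal S$ below $x$ is a chain of events $x\succeq x_1\succeq\dots\succeq x_J$ in which $x_j$ belongs to a device of $S_j$. The list *confines $x$ to $y$* if every such route has $x_J\preceq y$. Confinement to $\bot$ means that no route exists.

**Lemma B.1.** Put $Q=\Pi_{\kappa/(32\Lambda)}$. For every event $x$, there is a list of cost at most $1/Q(x)$ with no route below $x$.

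*Proof.* It suffices to find $y\prec x$ and a list of cost at most $Q(y)/Q(x)$ that confines $x$ to $y$. Concatenating such lists then leads to $\bot$, and the costs telescope.

Since $\sum_{k\le M}1/k\le2\Lambda$, recursion (2) gives
$$\operatorname{avg}_iQ(\ell_i(x))=e^{32\Lambda/\kappa}Q(x)\ge e^{16\Lambda/\kappa}Q(x)\operatorname{avg}_k\Big(1+\frac{8M}{\kappa k}\Big).$$
Order the devices by decreasing $Q(\ell_i(x))$. Then, for some $k$, each of the first $k$ devices satisfies
$$Q(\ell_i(x))\ge e^{16\Lambda/\kappa}\Big(1+\frac{8M}{\kappa k}\Big)Q(x).\tag{5}$$
Let $S_1$ be these $k$ devices and put $Y=\{\ell_i(x):i\in S_1\}$. By (5), $x\notin Y$. We maintain the following invariant: the last event of every route lies below some element of $Y$.

While $|Y|>1$, split $Y$ into two parts of size at most $\lceil|Y|/2\rceil$. For each device $m$, the elements $\ell_m(y)$, $y\in Y$, are totally ordered. Assign $m$ to a part that contains a maximizing $y$. One part $Y'$ receives at least $M/2$ devices. Append the set of these devices to the list.

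Consider an event of such a device $m$ that lies below some $y\in Y$. It lies below $\ell_m(y)$, and $\ell_m(y)\preceq\ell_m(y')\preceq y'$ for some $y'\in Y'$. So the invariant holds with $Y'$ in place of $Y$.

After at most $\Lambda$ halvings, $Y=\{y\}$. Each halving multiplies the cost by at most $1+16/\kappa$. By (5), the total cost is at most $Q(y)/Q(x)$. ∎

**Lemma B.2.** If $\mathcal S$ has no route below $x$, there is a problem as in Theorem 3.2 on which every output at $x$ satisfies $\|\hat z-z^*\|\ge R/C(\mathcal S)$.

*Proof.* **Construction.** Put $\delta_j=4M/(\kappa|S_j|)$ for $1\le j\le J$, and $\delta_{J+1}=0$. Define $A_{-1}=0$, $A_J=R^2$ and
$$\frac{A_j}{A_{j-1}}=(1+\delta_j)(1+2\delta_j)\,\frac{1+2\delta_{j+1}}{1+\delta_{j+1}},\qquad1\le j\le J.$$
Let $\xi_j=\sqrt{A_j-A_{j-1}}$ for $0\le j\le J$, so that $\|\xi\|=R$. Since $A_J/A_0\le\prod_j(1+2\delta_j)^2$, we have $\xi_0\ge R/C(\mathcal S)$. Moreover, for $1\le j\le J$,
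$$\xi_j^2\ge\delta_j(1+2\delta_j)A_{j-1},\qquad\xi_{j-1}^2\ge\frac{\delta_j}{1+2\delta_j}A_{j-1}.$$
Hence $w_j:=\mu A_{j-1}/(\xi_{j-1}\xi_j)\le\mu/\delta_j$. On $\mathbb R^{J+1}$, with basis $e_0,\dots,e_J$, define
$$F_m(z)=\mu z+\sum_{j:\,m\in S_j}\frac{Mw_j}{|S_j|}\big(e_je_{j-1}^\top-e_{j-1}e_j^\top\big)z-\frac{\mu R^2}{\xi_J}e_J.$$
For finite sums, take all components equal to $F_m$.

**Assumptions.** The matrix in the middle term is skew-symmetric and tridiagonal, with entries at most $L/4$ in absolute value. So $F_m$ is $\mu$-strongly monotone, with Lipschitz constant at most $\mu+L/2\le L$. The matrix couples only even with odd coordinates, so $F_m$ is the operator of a regularized bilinear saddle point problem. Also,
$$\xi_J^2\ge\frac{\delta_J}{1+\delta_J}R^2\ge\frac{4R^2}{\kappa+4}\ge\frac{R^2}{\kappa^2},$$
which gives $\|F_m(0)\|\le LR$.

For $j<J$, coordinate $j$ of $F(\xi)$ equals $\mu\xi_j+\mu(A_{j-1}-A_j)/\xi_j=0$. Coordinate $J$ equals $\mu(\xi_J^2+A_{J-1}-R^2)/\xi_J=0$. Thus $z^*=\xi$.

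**Support.** For an event $y$, let $j(y)$ be the least $j\in\{0,\dots,J\}$ such that $(S_{j+1},\dots,S_J)$ has a route below $y$. For $j=J$ we count the empty route. The subspaces $U_y=\operatorname{span}\{e_j:j\ge j(y)\}$ increase along $\preceq$.

If $y$ belongs to device $m$, then $F_m$ maps $U_y$ into itself. This could fail only if $j(y)\ge1$ and $m\in S_{j(y)}$. In that case $y$ itself would extend the route, contradicting minimality.

By induction, the memory at $y$ lies in $U_y$. Since $j(x)\ge1$, coordinate $0$ of the output vanishes. Hence $\|\hat z-z^*\|\ge\xi_0$. ∎

The two lemmas prove Theorem 3.2.

*Proof of Corollary 3.3.* Use Theorem 3.2 with $\kappa=32\Lambda\,\mathbb EN(x)$. By Jensen's inequality, $\|\hat z-z^*\|\ge R/e>R/3$. Let $v$ be the point of the segment $[z^*,\hat z]$ at distance $R/6$ from $z^*$. Then $\|v\|\le2R$. Since $F(z^*)=0$,
$$\langle F(v),\hat z-v\rangle\ge\langle F(v),v-z^*\rangle\ge\mu R^2/36.\qquad∎$$

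## C Proof of Theorem 4.1

Let $\theta(x)$ be the clock held at the end of $x$, and put $\theta(\bot)=0$. This is the largest clock of a state created at an event $\preceq x$, so $\theta$ is monotone. Every event ends with clock at least $1$.

Each state $a\ne o$ has the following properties.

- **(P1)** For every $k$, $\theta_{a_k}\le\theta_a-1$ and $x_{a_k}\preceq\ell_k(x_a)$.
- **(P2)** $s_i\ge0$, $\operatorname{avg}_is_i\le1$, $\operatorname{avg}_i\beta_i^{-1}\le e^\gamma$, and $e^{-\gamma}\le\bar\beta\le1$.
- **(P3)** If $y\prec x_a$, then $\theta(y)<\theta_a$.

Property (P2) follows from step 4 and Jensen's inequality. The other two follow from steps 2, 3 and 5.

**Lemma C.1 (Clocks).** If $\mu>0$, then $e^{-\gamma\theta(x)}\le\mathbb Ee^{-\gamma N(x)}$. If $\mu=0$, then $\theta(x)\ge\frac12\mathbb EN(x)$.

*Proof.* When an event $x$ ends, $s_i=\theta(x)-\theta(\ell_i(x))$ for every $i$, including its own device. For $\mu>0$, step 4 therefore gives
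$$e^{-\gamma\theta(x)}\le e^{-\gamma}\operatorname{avg}_ie^{-\gamma\theta(\ell_i(x))}.$$
Along the tour stopped at $N$, the process $\exp(-\gamma\theta(X_k)-\gamma k)$ is a bounded submartingale with limit $e^{-\gamma N}$.

For $\mu=0$, the stopped process $\theta(X_k)+k/2$ is a nonnegative supermartingale with limit $N/2$. ∎

**Lemma C.2 (Open tickets).** In every state, the open tickets have total weight at most $6\lambda=\frac14$. In particular, $p_a$ has weight at least $\frac12$, and every measure (4) is a probability measure.

*Proof.* Consider a random walk on states that starts at $A_0=a$ and stops at $o$. At each step it picks $k$ uniformly in $[M]$ and moves to the $k$th parent. Since $\alpha\beta_k\le1$, induction on (4) shows that the ticket $(c,i)$ has weight at most
$$\frac\lambda M\,\mathbb P(\text{the walk visits }c)$$
in $\nu_a$. Let $T_i$ count the indices $j$ with $x_{A_j}\not\preceq\ell_i(x_a)$. The total open weight is then at most $\lambda\operatorname{avg}_i\mathbb ET_i$. By (P2), it suffices to prove that $\mathbb ET_i\le s_i+5$.

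If device $i$ created $a$, then $T_i=0$. If $a_i=o$, then $T_i\le\theta_a=s_i+1$ by (P1).

In the remaining case, put $y=\ell_i(x_a)$ and $c=a_i$, so that $x_c\preceq y$. Apply (P2) at $c$, together with Markov's inequality. At least half of the devices $k$ satisfy $\theta_{c_k}\ge\theta_c-2$. Call these devices *good*. By (P1), each good $k$ has $\theta(\ell_k(y))\ge\theta_c-2$.

The clock drops at every step of the walk. So at most $\theta_a-\theta_c+2=s_i+3$ visited states have clock at least $\theta_c-1$.

Now suppose the walk is at a state $A\ne o$ with $\theta_A\le\theta_c-2$, and picks a good $k$. The elements $\ell_k(y)$ and $\ell_k(x_A)$ are comparable. If $\ell_k(y)\prec\ell_k(x_A)$, then (P3) gives $\theta(\ell_k(y))<\theta_A\le\theta_c-2$, a contradiction. Hence $\ell_k(x_A)\preceq y$. By (P1), the next state of the walk, and every subsequent one, was created below $y$.

Thus each further index counted by $T_i$ is the last one with conditional probability at least $\frac12$. These indices contribute at most $2$ in expectation.

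The final assertion follows by induction. The atom $p_{a_i}$ has weight at least $\frac12\ge\lambda$, so the subtraction in (4) leaves a nonnegative measure. ∎

For $v\in\operatorname{dom}g$, define
$$\Phi_a(v)=\int\|u-v\|^2\,\nu_a(du)\quad(a\ne o),\qquad\Phi_o(v)=\|v\|^2+R^2,$$
and put $G(z,v)=\langle F(z),z-v\rangle+g(z)-g(v)$. Open tickets enter $\Phi_a$ with their true values (3).

**Lemma C.3 (One step).** For every $a\ne o$ and $v\in\operatorname{dom}g$,
$$e^{6\gamma}\Phi_a(v)\le\operatorname{avg}_i\beta_i\Phi_{a_i}(v)-\frac{G(z_a,v)}{48L}+8\gamma\|z_a-v\|^2.\tag{6}$$

*Proof.* Write $z=z_a$, $r=z-v$, $p_i=p_{a_i}$ and $\Delta_i=u_{a,i}-z$. Let $\zeta_i=R$ if $a_i=o$, and $\zeta_i=0$ otherwise. Put $V_i=\|p_i-z\|^2+\zeta_i^2$. Assumptions 2.1 and 2.3 give $\|\Delta_i\|\le\frac14(\|p_i-z\|+\zeta_i)$. Therefore
$$\|\Delta_i\|^2\le\tfrac12V_i,\qquad\operatorname{avg}_i\langle\eta h_i-\Delta_i,r\rangle=\eta\langle F(z),r\rangle.\tag{7}$$

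The proximal step says that $\operatorname{avg}_i(\beta_i(p_i-z)-\eta h_i)\in\eta\,\partial g(z)$. With (7), this gives
$$\operatorname{avg}_i\beta_i\langle p_i-z,r\rangle\ge\eta G(z,v)+\operatorname{avg}_i\langle\Delta_i,r\rangle.$$
Consequently,
$$\begin{aligned}
\operatorname{avg}_i\beta_i\big(\|p_i-v\|^2+\zeta_i^2-\|u_{a,i}-v\|^2\big)
&=\operatorname{avg}_i\beta_i\big(V_i-\|\Delta_i\|^2+2\langle p_i-z-\Delta_i,r\rangle\big)\\
&\ge2\eta G(z,v)+\operatorname{avg}_i\big(\beta_i\|\Delta_i\|^2+2(1-\beta_i)\langle\Delta_i,r\rangle\big)\\
&\ge2\eta G(z,v)-\operatorname{avg}_i\frac{(1-\beta_i)^2}{\beta_i}\|r\|^2\\
&\ge2\eta G(z,v)-(e^\gamma-1)\|r\|^2.
\end{aligned}$$
The last line uses $(1-\beta_i)^2/\beta_i\le\beta_i^{-1}-1$ and (P2).

Now integrate $\|\cdot-v\|^2$ against (4). Merging atoms can only decrease this integral. The extra $R^2$ in $\Phi_o$ covers the terms $\lambda\zeta_i^2$. We obtain
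$$e^{6\gamma}\Phi_a(v)\le\operatorname{avg}_i\beta_i\Phi_{a_i}(v)-2\lambda\eta G(z,v)+\big(\lambda(e^\gamma-1)+e^{6\gamma}-\bar\beta\big)\|r\|^2.$$
Since $\bar\beta\ge e^{-\gamma}$ and $\gamma\le\frac1{400}$, the last coefficient is at most $8\gamma$. ∎

*Proof of Theorem 4.1.* **Part 1.** By (1) and Assumption 2.2, $G(z,z^*)\ge\mu\|z-z^*\|^2$. Since $8\gamma\le\mu/(48L)$, inequality (6) gives
$$\Phi_a(z^*)\le e^{-6\gamma}\operatorname{avg}_i\beta_i\Phi_{a_i}(z^*).\tag{8}$$
We claim that $\Phi_a(z^*)\le2R^2e^{-2\gamma\theta_a}$. This holds for $o$. The inductive step follows from (8) and
$$\operatorname{avg}_i\beta_ie^{-2\gamma\theta_{a_i}}=e^{-2\gamma(\theta_a-1)}\operatorname{avg}_i\beta_i^{-1}\le e^{3\gamma}e^{-2\gamma\theta_a}.\tag{9}$$
By Lemma C.2, $\|p_a-z^*\|^2\le2\Phi_a(z^*)\le4R^2e^{-2\gamma\theta_a}$. Lemma C.1 completes this part.

**Part 2.** Here $\gamma=0$ and all $\beta_i=1$. By monotonicity,
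$$G(z,v)\ge H(z,v):=\langle F(v),z-v\rangle+g(z)-g(v),$$
and $H$ is convex in $z$. Induction on (6) gives
$$\Phi_a(v)+\frac{W_a}{48L}H(\bar z_a,v)\le\|v\|^2+R^2.$$
Hence $\operatorname{Gap}(\bar z_a)\le240LR^2/W_a$.

It remains to bound $W_a$ from below. A state is created only when $\operatorname{avg}_is_i\le\frac12$, so $\operatorname{avg}_i\theta_{a_i}\ge\theta_a-\frac32$. By induction, $W_a\ge\frac12\theta_a$. Lemma C.1 then gives $W_a\ge\frac14\mathbb EN(x)$. ∎

## D Proof of Theorem 4.3

Break ties in step 2 by a fixed rule. Then clocks, parents and snapshot designations depend only on the network.

By induction over events, the horizon changes the clock at $x$ from $\theta(x)$ to $\min\{\theta(x),\Theta\}$. By Lemma C.1, this clock equals $\Theta$ whenever $\Pi_{400\kappa}(x)\le\varepsilon$. Each device holds at most one state per clock value, so at most $M\Theta$ states are created.

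**Part 1: spoiled states.** The weights of open tickets are given by the linear recursion (4), whether or not a state is spoiled.

Modify the walk of Lemma C.2 as follows: after picking $k$, it moves to the $k$th snapshot parent with probability $1/\tau$. Snapshots also satisfy (P1), so the bound on $\mathbb ET_i$ is unchanged. Ticket sampling preserves expected weights. Hence the open weight of any state has mean at most $\frac14$.

This weight is a sum of independent terms, one for each draw $J_l$ at the state and at its ancestors. Each term lies in $[0,\lambda/q]$. By the multiplicative Chernoff bound, the sum exceeds $\frac12$ with probability at most $e^{-q/(12\lambda)}=e^{-2q}$. So some state is spoiled with probability at most $M\Theta e^{-2q}\le\varepsilon^2$.

**Part 2: one step.** Fix $a$ and condition on the event that none of its parents is spoiled. This event is independent of all minibatches and of the draws $J_l$ at $a$. For the analysis, define $z_a$ and every $u_{a,i}$, whether or not they are computed, and let $\Phi_a$ be the integral against $\tilde\nu_a$ if $a$ is spoiled. Averaging over the $J_l$ restores the full sum of tickets in (4).

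Write $p_i'=p_{a_i'}$ and redefine
$$V_i=\Big(1-\frac1\tau\Big)\|p_i-z\|^2+\frac1\tau\|p_i'-z\|^2+\zeta_i^2.$$
We check that both statements in (7) hold in expectation. For $a_i=o$ the device has no snapshot value at $p_o$, so it answers with the estimator anchored at the point $0$, after computing $F_i(0)$ once.

The estimator $\widehat F_i(z;p_i')$ is conditionally unbiased, which gives the second statement. Its variance is at most $\frac{L^2}\tau\|z-p_i'\|^2$.

For $a_i\ne o$, we obtain
$$\begin{aligned}
\eta^{-2}\,\mathbb E\|\Delta_i\|^2&\le L^2\,\mathbb E\Big[2\|p_i-z\|^2+\frac2\tau\|p_i-p_i'\|^2+\frac1\tau\|z-p_i'\|^2\Big]\\
&\le L^2\,\mathbb E\Big[\Big(2+\frac4\tau\Big)\|p_i-z\|^2+\frac5\tau\|p_i'-z\|^2\Big]\le8L^2\,\mathbb EV_i,
\end{aligned}$$
where the last step uses $\tau\ge2$. For $a_i=o$,
$$\eta^{-2}\,\mathbb E\|\Delta_i\|^2\le L^2\,\mathbb E\big[3\|z\|^2+2R^2\big]\le8L^2\,\mathbb EV_i.$$
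In both cases $\mathbb E\|\Delta_i\|^2\le\frac12\mathbb EV_i$.

The rest of the proof of Lemma C.3 now applies in expectation, with $p_i$ and $\|p_i-v\|^2$ replaced by their mixtures. Put $\varphi_a=\mathbb E[\Phi_a(z^*)\mathbf 1\{a\text{ is not spoiled}\}]$. Since $\Phi\ge0$, the counterpart of (8) is
$$\varphi_a\le e^{-6\gamma}\operatorname{avg}_i\beta_i\Big[\Big(1-\frac1\tau\Big)\varphi_{a_i}+\frac1\tau\varphi_{a_i'}\Big].$$

We have $\theta_{a_i'}\ge\theta_{a_i}-\tau$ and $2\gamma\tau\le0.01$. Thus the snapshot contributes a factor of at most
$$1+\frac{e^{2\gamma\tau}-1}{\tau}\le e^{3\gamma}.$$
Together with (9), this proves $\varphi_a\le2R^2e^{-2\gamma\theta_a}$ by induction.

In an unspoiled state, $p_a$ has weight at least $\frac12$. A spoiled state has error at most $R$. At clock $\Theta$ we therefore get
$$\mathbb E\|\hat z-z^*\|^2\le4R^2e^{-2\gamma\Theta}+\varepsilon^2R^2\le5\varepsilon^2R^2.$$

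**Part 3: local cost.** A device computes at most $2+\Theta/\tau$ full operators. It computes at most $\Theta$ estimators for the states it holds. In expectation it answers at most $M\Theta\cdot qe^\gamma/M\le2q\Theta$ tickets.

The choice of parameters gives
$$\min\{b,n\}\le\frac{2\sqrt n\,\bar L}L,\qquad\frac n\tau\le\frac n\kappa+\frac{\sqrt n\,\bar L}L.$$
Since $\Theta=O(\kappa\log\frac1\varepsilon)$ and $q=O(\log\frac{M\kappa}\varepsilon)$, the stated bound follows. ∎

## E Proofs for Section 5

**Lemma E.1.** Let $\phi$ be a real function on events, and put $\phi(\bot)=0$. Suppose that for every event $x$ there are $\sigma_i\in[0,D']$ with
$$\phi(x)-\phi(\ell_i(x))\le\sigma_i,\qquad\operatorname{avg}_i\sigma_i\le\rho'.$$
Then $\Pi_\kappa(x)\le\exp\big(-\phi(x)/(D'+2\kappa\rho')\big)$.

*Proof.* Put $r=1/(D'+2\kappa\rho')$. Then $\operatorname{avg}_ie^{r\sigma_i}\le1+2r\rho'\le e^{1/\kappa}$. So $\exp(-r\phi(X_k)-k/\kappa)$, stopped at $N$, is a nonnegative supermartingale. ∎

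*Proof of Proposition 5.1.* The delays $\rho_{ij}$ satisfy the triangle inequality. Choose a device $c$ with $\operatorname{avg}_i(\rho_{ic}+\rho_{ci})\le2\bar\rho$, and put $\phi(j,t)=t-\rho_{cj}$.

Let $x=(j,t)$. If $t\ge\rho_{ij}$, then $\ell_i(x)\succeq(i,t-\rho_{ij})$. Otherwise $\phi(x)\le\rho_{ic}$ and $\phi(\ell_i(x))\ge-\rho_{ci}$. In both cases $\phi$ drops by at most $\rho_{ic}+\rho_{ci}$. Apply Lemma E.1 with $D'=2D$ and $\rho'=2\bar\rho$.

On a fixed graph, step $k\ge2$ of the tour takes exactly $\rho_{I_kI_{k-1}}$ rounds. The durations of the even steps are independent, have mean $\bar\rho$ and are at most $D$. The tour has ended once their sum exceeds $K$. Wald's identity gives $\mathbb EN\le2(K+D)/\bar\rho$, and Jensen's inequality gives the lower bound. ∎

*Proof of Proposition 5.2.* Regard all devices as online in round $0$. Let $\phi(j,t)$ be the last round $\le t$ in which $j$ is online. Then $\phi(j,t)\ge t-B$.

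Fix an event $x$ and put $t'=\phi(x)$. If $t'=0$, then $\phi$ does not drop. Otherwise, at least $(1-2\pi)M$ devices are online in both rounds $t'-1$ and $t'$. For these devices the drop is at most $1$.

For any other device $i$, let $t''=\phi(i,t')\ge t'-B$. If $t''=0$, the drop is at most $B$. If $t''\ge1$, then $(i,t''-1)\preceq x$, because consecutive online sets intersect. The drop is then at most $2B+1$.

Apply Lemma E.1 with $D'=2B+1$ and $\rho'=1+4\pi B$. ∎
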